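\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GC}{\mathcal{G}_{\prec_C}}
\newcommand{\AC}{\mathcal{A}_C}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\vol}{vol}

\title[The size of test families]{Sharp bounds on test families for multiobjective integer linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanco and Puerto associated with a multiobjective integer linear program a finite test family, which improves every dominated solution for every right-hand side. We determine how small such a family can be made. Fix any constraint matrix with bounded fibers and kernel of dimension $d\ge 1$, and let $k$ objectives with coefficients in $\{0,\dots,N\}$ vary. In the worst case the smallest test family has $\Theta(N^{(q-1)(d-q)})$ elements, where $q=\min\{k,\lceil d/2\rceil\}$, whereas the family of Blanco and Puerto has $\Theta(N^{(r-1)(2d-r)})$ elements, where $r=\min\{k,d\}$. The constants depend only on the constraint matrix. Thus each new objective raises the optimal exponent until there are $\lceil d/2\rceil$ of them, and no number of further objectives raises it again. The upper bounds come from a count of the minimal nonnegative integer solutions of a homogeneous system of linear inequalities, with constants independent of the number of inequalities.
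\end{abstract}

\maketitle

\section{Introduction}

Test sets entered integer programming with the work of Graver \cite{graver}. A test set is a finite list of moves with which any non-optimal solution can be improved, whatever the right-hand side. Conti and Traverso \cite{conti} and Thomas \cite{thomas} obtained test sets from Gr\"obner bases of toric ideals. For one linear objective their size is controlled by the constraint matrix alone, because every reduced Gr\"obner basis is contained in the Graver basis (see \cite{sturmfels}).

Blanco and Puerto \cite{bp} carried these ideas over to multiobjective integer linear programs. They introduced test families and constructed one, $\GC$, by joining each minimal dominated solution to all the Pareto-optimal solutions in its fiber. They present $\GC$ as the unique minimal test family and identify it with their reduced partial Gr\"obner basis. They also report that the number of objectives has little effect on their computations. Finiteness of $\GC$ is derived from Dickson's lemma, which gives no estimate of its size.

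Later algebraic approaches took other routes. De Loera, Hemmecke and K\"oppe \cite{dhk} used rational generating functions to count Pareto optima in polynomial time when the numbers of variables and objectives are fixed. Hartillo-Hermoso, Jim\'enez-Tafur and Ucha-Enr\'iquez \cite{hju,hju2} applied single-objective test sets within the $\epsilon$-constraint method. We know of no work that determines the size of multiobjective test families.

The closest quantitative results concern linear diophantine systems. Much is known about the \emph{length} of their minimal solutions, see \cite{gathen,pottier,ew} and, for recent sharp results, \cite{kx}. Let the constraint matrix be fixed, with kernel of dimension $d$, and consider $k$ objectives with coefficients at most $N$. The classical determinant bounds give moves of length $O(N^{\min\{k,d-1\}})$, and so test families of size $O(N^{(d-1)\min\{k,d-1\}})$. Polylogarithmic counts are known for the vertices of an integer hull \cite{hayes,chkm} and for the integer points of a polytope that are not midpoints of others \cite{chirkov}. The componentwise minimal points that we need are far more numerous.

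Our main result, Theorem \ref{th:main}, gives the exact worst-case orders for \emph{every} fixed constraint matrix with bounded fibers and $d\ge1$. With $q=\min\{k,\lceil d/2\rceil\}$ and $r=\min\{k,d\}$, they are
\[
N^{(q-1)(d-q)}\ \text{ for the smallest test family},\qquad N^{(r-1)(2d-r)}\ \text{ for } \GC .
\]
The constants depend on the constraint matrix but on neither $k$ nor $N$, so $k$ may grow with $N$. For $d\ge 2$ and two objectives, the exponent of the construction in \cite{bp} can therefore be lowered from $2d-2$ to $d-2$, and no further. For $k\ge d$ it can be lowered from $d(d-1)$ to $\lfloor (d-1)^2/4\rfloor$, and no further. In particular $\GC$ is not minimal in general.

The main difficulty is the upper bound, which combines several classical ideas. We group integer points according to their slacks, as in \cite{hayes,chkm}; geometrically, the groups are Macbeath regions \cite{macbeath,barany}. Each group is counted by a pigeonhole argument along a lattice path, related to the use of the Steinitz lemma in \cite{ew}. To add up the groups without paying for the number of objectives, we pack differences of points and normal vectors into a ball. This device goes back to Minty \cite{minty} and, in convex approximation, to Dudley \cite{dudley}. The lower bound starts from the familiar chain of equations whose solution is a geometric progression.

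Section \ref{sec:problem} fixes the notation and reduces the question to minimal solutions of linear inequalities. These are counted in Section \ref{sec:upper}. Section \ref{sec:lower} constructs the extremal objectives, proves the main theorem and closes with a worked example. Section \ref{sec:comp} compares the exponents and draws some conclusions.

\section{The problem and its diophantine formulation}\label{sec:problem}

We write $\N=\{0,1,2,\dots\}$. Vectors are compared componentwise, $g^+$ is the positive part of $g$, and $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms.

Let $A$ be an integer matrix with $n$ columns and let $C\in\N^{k\times n}$. We consider the family $MIP_{A,C}$ of programs
\[
\min\{Cx : Ax=b,\ x\in\N^n\},\qquad b\in A\N^n,
\]
whose feasible sets are called \emph{fibers}. As in \cite{bp}, the fibers are assumed bounded, that is,
\begin{equation}\label{eq:bounded}
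\Ker(A)\cap\R^n_+=\{0\}.
\end{equation}
By Gordan's theorem of the alternative, the row space of $A$ then contains an integer vector $\omega$ with positive entries. We put $L=\Ker(A)\cap\Z^n$ and assume that its rank $d$ is at least $1$.

A vector $g\in L$ is \emph{improving} if $Cg\ge0$ and $Cg\ne0$. A point $y$ \emph{dominates} a point $x$ of the same fiber if $x-y$ is improving, and undominated points are \emph{Pareto-optimal}. Two points are \emph{incomparable} if neither dominates the other. In particular, ties in the objective values are not broken, as in the order $\prec_C$ of \cite{bp}.

\begin{defi}[Test family, {\cite[Definition 2.1]{bp}}]\label{def:test}
A test family for $MIP_{A,C}$ is a finite set of pairs $(g,h)\in L\times\N^n$ such that:
\begin{enumerate}
\item if $x\in\N^n$ is dominated, then for some pair the point $x-g$ lies in $\N^n$ and dominates $x$;
\item if $x\in\N^n$ is Pareto-optimal, then for every pair the point $x-g$ lies outside $\N^n$ or is incomparable with $x$.
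\end{enumerate}
Its \emph{size} is the number of pairs, and the vectors $g$ are its \emph{moves}.
\end{defi}

In \cite{bp} the pairs are also sorted into chains by their second components. This is always possible, and we count a pair once even if it belongs to several chains.

Let $\AC$ be the finite set of componentwise minimal dominated points of $\N^n$. The test family constructed in \cite[Section 2]{bp} is
\begin{equation}\label{eq:GC}
\GC=\{(\alpha-\beta,\alpha):\ \alpha\in\AC,\ \beta \text{ Pareto-optimal},\ A\beta=A\alpha\}.
\end{equation}
We use only this definition, and none of the theorems of \cite{bp}. The first lemma is the usual single-objective argument (see \cite{thomas}).

\begin{lemma}\label{lem:size}
A point $x\in\N^n$ is dominated if and only if $x\ge g^+$ for some improving $g$. Every element of $\AC$ is the positive part of an improving vector, and the smallest size of a test family is $\#\AC$.
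\end{lemma}

\begin{proof}
For $x\in\N^n$, the conditions $x-g\ge0$ and $x\ge g^+$ are equivalent. This gives the first assertion and shows that $g^+$ is dominated whenever $g$ is improving. So if $\alpha\in\AC$, $g$ is improving and $\alpha-g\ge0$, then $g^+=\alpha$. Hence a test family needs a different move for each $\alpha\in\AC$. Conversely, choose for each $\alpha\in\AC$ one improving $g_\alpha$ with $g_\alpha^+=\alpha$. The pairs $(g_\alpha,\alpha)$ satisfy both conditions of Definition \ref{def:test}.
\end{proof}

\begin{remark}\label{rem:reach}
In \cite{bp} a test family is also meant to lead from any feasible $x$ to any Pareto-optimal $\beta$ of its fiber, through steps to dominating or incomparable points. This can be achieved with a number of extra pairs bounded in terms of $A$. Add $(g,g^+)$ for each $g$ in the Graver basis of $A$ such that $-g$ is not improving; the result is still a test family. Write $x-\beta$ as a sum of Graver elements $g_i$ lying in a common orthant \cite{graver}. Each $\beta+g_i$ is feasible, so no $-g_i$ is improving, and subtracting the $g_i$ from $x$ in turn gives the path. Our orders of growth therefore hold under this stronger requirement as well.
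\end{remark}

\begin{defi}[Minimal solution]
For $B\in\Z^{k\times d}$, let $\MM(B)$ be the set of componentwise minimal elements of $\{x\in\N^d\setminus\{0\}: Bx\ge0\}$.
\end{defi}

The next lemma removes the constraint matrix from the problem.

\begin{lemma}\label{lem:translation}
There is a finite set $\mathcal V\subset\Z^{n\times d}$, depending only on $A$, such that for every $C$
\[
\AC\subseteq\{(Vx)^+ : V\in\mathcal V,\ x\in\MM(CV)\}.
\]
\end{lemma}

\begin{proof}
The coordinate hyperplanes cut $\Ker(A)$ into a complete fan of pointed rational cones. Every such fan has a refinement in which each maximal cone is generated by a basis of the lattice $L$ \cite[Theorem 11.1.9]{cls}. Let $\mathcal V$ consist of the matrices having these bases as columns. The columns of each $V\in\mathcal V$ lie in one closed orthant of $\R^n$.

Let $\alpha=g^+\in\AC$ with $g$ improving, and write $g=Vx$ with $V\in\mathcal V$ and $x\in\N^d$. Suppose that $x\notin\MM(CV)$. Then there is an integer vector $y\ne0,x$ with $0\le y\le x$ and $CVy\ge0$. For $h=Vy$ we have $\alpha=h^++(g-h)^+$, and both summands are nonzero by \eqref{eq:bounded}. If $Ch\neq0$ then $h$ is improving, and otherwise $g-h$ is improving. Either case contradicts the minimality of $\alpha$.
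\end{proof}

\section{Minimal solutions and upper bounds}\label{sec:upper}

In this section $B\in\Z^{k\times d}$ has rows $b_1,\dots,b_k$ and entries of absolute value at most $N$, where $N\ge1$. We keep the notation
\[
q=\min\{k,\lceil d/2\rceil\},\qquad r=\min\{k,d\}.
\]
Here $X\lesssim Y$ means that $X\le cY$ for a constant $c$ depending \emph{only on $d$}.

Let $x\in\MM(B)$. We call $h\in\Z^d$ a \emph{proper part} of $x$ if $0\le h\le x$ and $h\ne0,x$. Then $x-h$ is a proper part too, so
\begin{equation}\label{eq:proper}
Bh\not\ge0\quad\text{and}\quad Bh\not\le Bx\qquad\text{for every proper part $h$ of $x$.}
\end{equation}
We begin with the length of $x$. The proof is the determinant argument of \cite{gathen,pottier}, with one row saved when $k<d$.

\begin{lemma}\label{lem:length}
Every $x\in\MM(B)$ satisfies $|x|_\infty\lesssim N^{r-1}$.
\end{lemma}

\begin{proof}
An extreme ray of $\{y\in\R^d_+:By\ge0\}$ is determined by $d-1$ independent equations of the form $y_i=0$ or $b_j\cdot y=0$. If at most $r-1$ of them come from $B$, Cramer's rule gives an integer generator of norm $\lesssim N^{r-1}$. Otherwise $r=k$ and $B$ vanishes on the ray. The ray then lies in the cone $\{y\in\R^d_+: b_j\cdot y=0 \text{ for } j<k\}$. This cone has integer generators $h$ of norm $\lesssim N^{k-1}$, and each $Bh$ has at most one nonzero entry.

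By Carath\'eodory's theorem, $x=\sum_{i=1}^d\theta_ih_i$, where $\theta_i\ge0$, $h_i\in\N^d\setminus\{0\}$, $|h_i|_\infty\lesssim N^{r-1}$, and each $h_i$ satisfies $Bh_i\ge0$ or $Bh_i\le0\le Bx$. If some $\theta_i\ge1$, then $h_i\le x$, and \eqref{eq:proper} forces $x=h_i$. Otherwise $|x|_\infty\le\sum_i|h_i|_\infty$.
\end{proof}

To count the minimal solutions, we describe the system near each of them. For $y\in\R^d$ put $s_j(y)=b_j\cdot y+1$. For $x\in\MM(B)$ we have $s_j(x)\ge1$, and we define
\[
T_x=|x|_\infty,\qquad \|v\|_x=\max_{1\le j\le k}\frac{|b_j\cdot v|}{s_j(x)}\quad(v\in\R^d).
\]
An integer vector $h$ with $\|h\|_x<1$ satisfies $Bh\le Bx$. Hence this seminorm has the properties
\begin{equation}\label{eq:separated}
\|x\|_x<1,\qquad \|h\|_x\ge1\ \text{ for every proper part $h$ of $x$.}
\end{equation}

Among the vectors $b_j/s_j(x)$ choose a basis of their span that spans a parallelepiped of largest volume (a barycentric spanner \cite{ak}). By Cramer's rule, every $b_j/s_j(x)$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Let $U_x$ be the $d\times d$ matrix whose rows $u_1,\dots,u_d$ are the chosen vectors, followed by zero rows if necessary. Then
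\begin{equation}\label{eq:spanner}
\max_i|u_i\cdot v|\le\|v\|_x\le\sum_{i=1}^d|u_i\cdot v|,\qquad\text{and so}\qquad \frac{|U_xv|}{\sqrt d}\le\|v\|_x\le\sqrt d\,|U_xv|.
\end{equation}

Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of $U_x$, with orthonormal right singular vectors $e_1,\dots,e_d$. Note that $\sigma_1\lesssim N$. The \emph{type} of $x$ is the number $m$ of singular values larger than $1$, so $m\le r$. We put
\[
P_x=\sigma_1\cdots\sigma_m,\qquad a_i=\min\{T_x,1/\sigma_i\}\quad(i=1,\dots,d),
\]
where $1/0=\infty$ and empty products are $1$. Thus $a_i=1/\sigma_i<1$ for $i\le m$, and $a_i\ge1$ for $i>m$.

Finally, let $E_x$ be the ellipsoid centered at $0$ with semiaxes $a_i/(3\sqrt d)$ along the $e_i$, and let
\[
D_x(\kappa)=\{v\in\R^d: |v|\le\kappa T_x,\ \|v\|_x\le\kappa\}\qquad(\kappa\ge1).
\]
By \eqref{eq:spanner}, every $v\in E_x$ has $\|v\|_x\le1/3$ and $|v|\le T_x$, and every $v\in D_x(\kappa)$ has $|v\cdot e_i|\le\sqrt d\,\kappa a_i$ for all $i$.

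The following lemma bounds the number of integer points near one minimal solution.

\begin{lemma}\label{lem:local}
Let $x\in\MM(B)$ have type $m$, and let $\kappa\ge1$ depend only on $d$. Then
\[
T_x\lesssim P_x\qquad\text{and}\qquad \#\big(D_x(\kappa)\cap\Z^d\big)\lesssim \frac{a_{m+1}\cdots a_d}{T_x}.
\]
\end{lemma}

\begin{proof}
Write $T=T_x$ and consider the points $z_t=\lfloor tx/T\rfloor$, $t=0,\dots,T-1$, rounded componentwise. For $t<t'$ we have $0\le z_{t'}-z_t\le x$. In a coordinate where $x$ equals $T$, this difference equals $t'-t$, so it is a proper part of $x$. By \eqref{eq:separated}, $\|z_{t'}-z_t\|_x\ge1$.

Let $Y\subseteq D_x(\kappa)$ be contained in a translate of $E_x$. Its diameter for $\|\cdot\|_x$ is at most $2/3$, so the $T$ sets $z_t+Y$ are pairwise disjoint. Each $z_t$ is within Euclidean distance $\sqrt d$ of the segment $[0,x]\subseteq D_x(\sqrt d)$. Therefore all these sets lie in one box with sides parallel to the $e_i$ and of lengths $\lesssim 1+a_i$. Both the volume of this box and its number of integer points are $\lesssim\prod_i(1+a_i)$; for the latter, place a unit cube around each integer point.

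Taking $Y=E_x$ and comparing volumes gives $T\lesssim\prod_i(1+1/a_i)\lesssim P_x$. Taking for $Y$ the integer points of $D_x(\kappa)$ in a translate of $E_x$ gives
\[
T\cdot\#Y\lesssim\prod_{i=1}^d(1+a_i)\lesssim a_{m+1}\cdots a_d.
\]
Since $\lesssim1$ translates of $E_x$ cover $D_x(\kappa)$, the second bound follows.
\end{proof}

In particular $T_x\lesssim1$ if $x$ has type $0$, because then $P_x=1$. The same holds for type $d$, because $0\in D_x(\kappa)$.

We divide the remaining solutions into classes. For $1\le m\le d-1$ and $R,S\in\{2^i:i\in\Z\}$, let $\MM(m,R,S)$ consist of the $x\in\MM(B)$ of type $m$ with
\[
R/2<\sigma_1\le R,\qquad S/2<P_x/T_x\le S.
\]
A nonempty class has $1<R\lesssim N$ and, by Lemma \ref{lem:local}, $S\gtrsim1$. To each $x\in\MM(m,R,S)$ we attach the sets
\[
Q_x=\Big\{\sum_{i=1}^d\theta_iu_i: 1\le\theta_i\le2\Big\},\qquad
W_x=\Big\{\frac{p}{T_x}-\frac{\xi}{R}: p\in x+E_x,\ \xi\in Q_x\Big\}.
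\]
Two of the sets $W_x$ can meet only if they come from nearby solutions.

\begin{lemma}\label{lem:overlap}
There is a constant $\kappa\ge1$, depending only on $d$, with the following property. If $x,y\in\MM(m,R,S)$ and $W_x\cap W_y\ne\emptyset$, then $y\in D_x(\kappa)$.
\end{lemma}

\begin{proof}
There are $p\in x+E_x$, $p'\in y+E_y$, $\xi\in Q_x$ and $\xi'\in Q_y$ with $p/T_x-p'/T_y=(\xi-\xi')/R$. The scalar product of this vector with $\xi-\xi'$ is nonnegative, that is,
\begin{equation}\label{eq:monotone}
\frac{p\cdot\xi'}{T_x}+\frac{p'\cdot\xi}{T_y}\le\frac{p\cdot\xi}{T_x}+\frac{p'\cdot\xi'}{T_y}.
\end{equation}
Since $\|p\|_x\le4/3$, we have $p\cdot\xi\le2d\|p\|_x\le3d$. Likewise $p'\cdot\xi'\le3d$.

From $\|p-x\|_x\le1/3$ we get $s_j(p)\ge\frac23s_j(x)>0$, so $b_j\cdot p>-1$ for all $j$. As $s_j(y)\ge1$, each row $u_i'$ of $U_y$ satisfies $u_i'\cdot p\ge-1$, and thus $|u_i'\cdot p|\le u_i'\cdot p+2$. Writing $\xi'=\sum_i\theta_iu_i'$ with $1\le\theta_i\le2$ and using \eqref{eq:spanner},
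\[
\|p\|_y\le\sum_{i=1}^d\theta_i(u_i'\cdot p+2)\le p\cdot\xi'+4d.
\]
Likewise $\|p'\|_x\le p'\cdot\xi+4d$. Substituting in \eqref{eq:monotone} gives
\[
\frac{\|p\|_y}{T_x}+\frac{\|p'\|_x}{T_y}\le7d\Big(\frac1{T_x}+\frac1{T_y}\Big),
\]
and in particular $\|p\|_y\le7d(1+T_x/T_y)$. Now $\frac23s_j(x)\le s_j(p)\le(1+\|p\|_y)\,s_j(y)$ for every $j$. This proves the first of the inequalities
\begin{equation}\label{eq:compare}
\|v\|_y\lesssim\Big(1+\frac{T_x}{T_y}\Big)\|v\|_x,\qquad \|v\|_x\lesssim\Big(1+\frac{T_y}{T_x}\Big)\|v\|_y\qquad(v\in\R^d),
\end{equation}
and the second follows by symmetry.

We claim that $T_y\lesssim T_x$, and may assume $T_x\le T_y$. Then \eqref{eq:spanner} and \eqref{eq:compare} give $|U_yv|\lesssim|U_xv|$ for all $v$. By the min-max principle, each singular value of $U_y$ is at most a constant times the corresponding one of $U_x$, so $P_y\lesssim P_x$. Both $P_x/T_x$ and $P_y/T_y$ lie in $(S/2,S]$, and the claim follows.

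Consequently $|y|\lesssim T_x$, and the second inequality in \eqref{eq:compare} gives $\|y\|_x\lesssim\|y\|_y<1$.
\end{proof}

The last two lemmas combine into a packing inequality in which $k$ does not appear.

\begin{lemma}\label{lem:packing}
For $x\in\MM(m,R,S)$, with singular values $\sigma_i$, let
\[
w(x)=T_x^{\,m+1-d}\prod_{i=1}^m\max\Big\{\frac{\sigma_i}{R},\frac1{\sigma_iT_x}\Big\}.
\]
Then $\sum_{x\in\MM(m,R,S)}w(x)\lesssim1$.
\end{lemma}

\begin{proof}
Every $\xi\in Q_x$ has $|\xi|\le2\sqrt d\,\sigma_1\le2\sqrt d\,R$, so all the $W_x$ lie in the ball of radius $3\sqrt d+1$ about $0$. Let $\nu(x)$ be the number of $y$ in the class, including $x$, with $W_x\cap W_y\neq\emptyset$. If a point belongs to exactly $l$ of the sets $W_x$, then $\nu(x)\ge l$ for each of them. Hence $\sum_x\mathbf 1_{W_x}/\nu(x)\le1$ everywhere, and integration over the ball gives
\[
\sum_{x\in\MM(m,R,S)}\frac{\vol(W_x)}{\nu(x)}\lesssim1.
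\]
By Lemmas \ref{lem:local} and \ref{lem:overlap}, $\nu(x)\lesssim a_{m+1}\cdots a_d/T_x$.

The set $Q_x=U_x^{\top}[1,2]^d$ contains a translate of the possibly degenerate ellipsoid with semiaxes $\sigma_i/2$ along the $e_i$. Thus $W_x$ contains a translate of the sum of two centered ellipsoids with the same axes, and
\[
\vol(W_x)\gtrsim\prod_{i=1}^d\max\Big\{\frac{\sigma_i}R,\frac{a_i}{T_x}\Big\}\ge\frac{a_{m+1}\cdots a_d}{T_x^{\,d-m}}\prod_{i=1}^m\max\Big\{\frac{\sigma_i}{R},\frac1{\sigma_iT_x}\Big\}.
\]
So $\vol(W_x)/\nu(x)\gtrsim w(x)$, which proves the lemma.
\end{proof}

It remains to sum over the classes. The exponents that arise are values of $F_\rho(\mu)=\mu(\rho+d-1-\mu)$ for $\rho\in\{0,d\}$. Over the integers $0\le\mu\le r-1$ their maxima are
\begin{equation}\label{eq:maxima}
F_0(q-1)=(q-1)(d-q),\qquad F_d(r-1)=(r-1)(2d-r).
\end{equation}

\begin{theo}\label{th:count}
Let $B\in\Z^{k\times d}$ have entries of absolute value at most $N$, where $N\ge1$. Then, with constants depending only on $d$,
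\[
\#\MM(B)\lesssim N^{(q-1)(d-q)}\qquad\text{and}\qquad\sum_{x\in\MM(B)}|x|_\infty^{\,d}\lesssim N^{(r-1)(2d-r)}.
\]
\end{theo}

\begin{proof}
If $r=1$, both bounds follow from Lemma \ref{lem:length}.

Suppose that $d=r=2$. Two distinct minimal solutions $x,y$ can be labeled so that $x_1<y_1$ and $x_2>y_2$. The point $(x_1,y_2)$ lies in the cone generated by $x$ and $y$, so it solves the system, and by minimality it is $0$. Thus $x$ and $y$ lie on different coordinate axes, and $\#\MM(B)\le2$. Lemma \ref{lem:length} gives the second bound.

Now let $d\ge3$ and $r\ge2$. The solutions of type $0$ or $d$ have $T_x\lesssim1$ and contribute $\lesssim1$ to both quantities. Fix $1\le m\le d-1$ and $\rho\in\{0,d\}$. By \eqref{eq:maxima}, it suffices to show that the sum of $T_x^{\,\rho}$ over the solutions of type $m$ is $\lesssim N^{F_\rho(\mu)}$ for some integer $1\le\mu\le r-1$. Choosing the first term in each maximum of Lemma \ref{lem:packing}, we get for $x\in\MM(m,R,S)$
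\begin{equation}\label{eq:w1}
w(x)\ge T_x^{\,m+1-d}P_xR^{-m}\gtrsim S\,T_x^{\,m+2-d}R^{-m}.
\end{equation}

\emph{Case 1: $\rho+d-2-m\ge0$.} Let $\mu=\min\{m,r-1\}$. We have $T_x\lesssim P_x\lesssim N^m$ by Lemma \ref{lem:local} and $T_x\lesssim N^{r-1}$ by Lemma \ref{lem:length}, so $T_x\lesssim N^\mu$. By \eqref{eq:w1} and Lemma \ref{lem:packing},
\[
\sum_{x\in\MM(m,R,S)}T_x^{\,\rho}\lesssim \frac{R^m}{S}\sum_{x\in\MM(m,R,S)}w(x)\,T_x^{\,\rho+d-2-m}\lesssim \frac{R^m}{S}\,N^{\mu(\rho+d-2-m)}.
\]
The sums over the powers of two $1<R\lesssim N$ and $S\gtrsim1$ are geometric. The total is at most a constant times $N$ to the power
\[
m+\mu(\rho+d-2-m)=F_\rho(\mu)-(m-\mu)(\mu-1)\le F_\rho(\mu).
\]

\emph{Case 2: $\rho=0$ and $m=d-1$.} This is the only case left. Here \eqref{eq:w1} reads $w(x)\gtrsim S\,T_xR^{1-d}$. Choosing instead the first term of the maximum for $i=1$ and the second term for $i\ge2$, we get
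\[
w(x)\ge\frac{\sigma_1^2}{R\,P_x\,T_x^{\,d-2}}\gtrsim\frac{R}{S\,T_x^{\,d-1}}.
\]
Multiplying this by the $(d-1)$-st power of the previous estimate eliminates $T_x$:
\[
w(x)^d\gtrsim S^{d-2}R^{-d(d-2)}.
\]
Lemma \ref{lem:packing} now gives $\#\MM(m,R,S)\lesssim S^{-(d-2)/d}R^{d-2}$. Since $d\ge3$, the sums over $R$ and $S$ are again geometric, and the total is $\lesssim N^{d-2}=N^{F_0(1)}$.
\end{proof}

\section{Extremal objectives and the size of test families}\label{sec:lower}

We return to a fixed matrix $A$ satisfying \eqref{eq:bounded}. From now on the constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$ may depend on $A$, and on nothing else.

The construction below forces all dominated points into a halfspace $\ell\ge\Lambda$, where $\ell$ is a sum of coordinates, and places many of them on its boundary.

\begin{lemma}\label{lem:construction}
Let $1\le m\le d-1$ and let $M$ be an integer that is large enough in terms of $A$. There is $C\in\N^{(m+1)\times n}$, with entries $\lesssim M$, for which $\AC$ contains $\gtrsim M^{m(d-1-m)}$ points $\alpha$ such that:
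\begin{enumerate}
\item $|\alpha|_\infty\ge M^m/2$;
\item the fiber of $\alpha$ contains $\gtrsim M^{md}$ Pareto-optimal points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_0$ be the set of coordinates that vanish on all of $\Ker(A)$. Choose $d$ coordinates that are linearly independent on $\Ker(A)$. The kernel vectors that are positive in these $d$ coordinates, and nonzero in every coordinate outside $I_0$, form a nonempty open cone in $\Ker(A)$. Let $v_0\in L$ be a primitive vector in it. Let $I_+$ and $I_-$ index the positive and the negative entries of $v_0$, and put $\ell(z)=\sum_{i\in I_+}z_i$. A kernel vector is determined by its entries in $I_+$.

Extend $v_0$ to a basis $v_0,\dots,v_{d-1}$ of $L$, with signs chosen so that $\lambda_i=\ell(v_i)\ge0$ for all $i$. Note that $\lambda_0>0$. Let $y_0,\dots,y_{d-1}$ be the coordinate forms of this basis. Since $\Z^n/L$ is torsion-free, they extend to integer linear forms on $\Z^n$. Define
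\begin{align*}
f_1&=\ell-\sum_{i=1}^m\lambda_iy_i-\lambda_0My_1,\\
f_i&=y_{i-1}-My_i\qquad(2\le i\le m),\\
f_{m+1}&=y_m-(f_1+\dots+f_m).
\end{align*}
Their coefficients are $O(M)$. Adding to each of them a suitable multiple $O(M)$ of $\omega$ makes the coefficients nonnegative and does not change the values on $L$. The resulting forms are the rows of $C$.

Let $h$ be improving. The integers $f_i(h)$ are nonnegative and not all zero, so their sum $y_m(h)$ is at least $1$. The inequalities $f_i(h)\ge0$ for $2\le i\le m$ then give $y_i(h)\ge M^{m-i}$ for $1\le i\le m$, and $f_1(h)\ge0$ gives
\[
\ell(h)\ge\Lambda:=\sum_{i=0}^m\lambda_iM^{m-i}.
\]
If $z\ge h^+$, then $\ell(z)\ge\ell(h^+)\ge\ell(h)$. So, by Lemma \ref{lem:size},
\begin{equation}\label{eq:halfspace}
\text{every $z\in\N^n$ with $\ell(z)<\Lambda$ is Pareto-optimal.}
\end{equation}

The lattice $L_0=\{u\in L:\ell(u)=y_1(u)=\dots=y_m(u)=0\}$ does not depend on $M$, and it has rank $d-1-m$ because $\lambda_0\ne0$. Hence there are $\gtrsim M^{m(d-1-m)}$ vectors of the form
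\[
g=\sum_{i=0}^mM^{m-i}v_i+u,\qquad u\in L_0,\quad|u|_\infty\le M^m/4.
\]
Each has $Cg=(0,\dots,0,1)^\top$ and $\ell(g)=\Lambda$. For large $M$ we have $|g-M^mv_0|_\infty\le M^m/2$, so
\begin{equation}\label{eq:signs}
g_i\ge M^m/2\quad(i\in I_+),\qquad g_i\le-M^m/2\quad(i\in I_-).
\end{equation}
Thus $\alpha=g^+$ is dominated, has support $I_+$, and satisfies $\ell(\alpha)=\Lambda$. Every other point of $\N^n$ below $\alpha$ has a smaller value of $\ell$, so $\alpha\in\AC$ by \eqref{eq:halfspace}. Different vectors $g$ give different points $\alpha$, and (1) follows from \eqref{eq:signs}.

Finally, there are $\gtrsim M^{md}$ vectors $h\in L$ with $|h-g/2|_\infty\le M^m/8$. By \eqref{eq:signs} they satisfy $0<h_i<g_i$ on $I_+$ and $h_i<0$ on $I_-$, and they vanish on $I_0$. So $\alpha-h$ belongs to the fiber of $\alpha$ and $\ell(\alpha-h)<\Lambda$. These points are Pareto-optimal by \eqref{eq:halfspace}, which proves (2).
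\end{proof}

For integers $k,N\ge1$, let $C$ range over $\{0,\dots,N\}^{k\times n}$ and define
\[
\tau_A(k,N)=\max_C\#\AC,\qquad\gamma_A(k,N)=\max_C\#\GC,\qquad\delta_A(k,N)=\max_{C,\ \alpha\in\AC}|\alpha|_\infty.
\]
By Lemma \ref{lem:size}, $\tau_A(k,N)$ is the worst-case size of the smallest test family.

\begin{theo}\label{th:main}
Let $A$ be an integer matrix with bounded fibers and $d=\dim\Ker(A)\ge1$. For all integers $k,N\ge1$, with $q=\min\{k,\lceil d/2\rceil\}$ and $r=\min\{k,d\}$,
\[
\tau_A(k,N)=\Theta\big(N^{(q-1)(d-q)}\big),\qquad\gamma_A(k,N)=\Theta\big(N^{(r-1)(2d-r)}\big),\qquad\delta_A(k,N)=\Theta\big(N^{r-1}\big).
\]
The implied constants depend only on $A$.
\end{theo}

\begin{proof}
By Lemma \ref{lem:translation}, every $\alpha\in\AC$ equals $(Vx)^+$ for some $V\in\mathcal V$ and $x\in\MM(CV)$. The entries of $CV$ are $O(N)$, and $|\alpha|_\infty\lesssim|x|_\infty$. The upper bounds on $\tau_A$ and $\delta_A$ thus follow from Theorem \ref{th:count} and Lemma \ref{lem:length}. A point $\beta$ in the fiber of $\alpha$ lies in $\alpha+L$, and $|\beta|_\infty\le\omega\cdot\beta=\omega\cdot\alpha\lesssim|x|_\infty$. So the fiber has $\lesssim|x|_\infty^{\,d}$ points, and the second estimate of Theorem \ref{th:count} gives the upper bound on $\gamma_A$.

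We turn to the lower bounds. All three quantities are at least $1$: take as first objective a coordinate that does not vanish on $L$, and let the others be zero. This settles the cases where the exponent is zero or $N$ is bounded in terms of $A$. For large $N$ and $1\le m\le r-1$, apply Lemma \ref{lem:construction} with $M=\lfloor cN\rfloor$, where $c=c(A)>0$ is small enough that the entries of $C$ are at most $N$. After appending $k-m-1$ zero rows we obtain
\[
\tau_A(k,N)\gtrsim N^{m(d-1-m)},\qquad\gamma_A(k,N)\gtrsim N^{m(2d-1-m)},\qquad\delta_A(k,N)\gtrsim N^m.
\]
Take $m=q-1$ in the first estimate and $m=r-1$ in the other two.
\end{proof}

Through Lemma \ref{lem:translation}, the lower bounds also show that the exponents of Lemma \ref{lem:length} and Theorem \ref{th:count} cannot be lowered, for any $d$ and $k$.

\begin{remark}
The gap between $\tau_A$ and $\gamma_A$ remains if only the distinct moves of $\GC$ are counted. These are vectors of $L$ of norm $O(N^{r-1})$, so there are $O(N^{d(r-1)})$ of them. For $r\ge2$ this order is attained, by Lemma \ref{lem:construction}(2) with $m=r-1$, and $d(r-1)>(q-1)(d-q)$.
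\end{remark}

We close the section with a small case in which everything can be computed by hand.

\begin{ej}\label{ej:knapsack}
For an integer $M\ge1$, let
\[
A=\begin{bmatrix}1&1&1&1\end{bmatrix},\qquad C=\begin{bmatrix}M+1&M+1&0&M\\0&0&M+2&1\end{bmatrix},
\]
so that $d=3$ and $k=2$. For $g\in L$,
\[
Cg=\big(g_1+g_2-Mg_3,\ (M+1)g_3-g_1-g_2\big)^\top.
\]
The two entries add up to $g_3$. Hence every improving vector has $g_3\ge1$ and $g_1+g_2\ge M$. On the other hand, the vectors $(i,M-i,1,-M-1)$, $0\le i\le M$, are improving. So $x$ is dominated exactly when $x_3\ge1$ and $x_1+x_2\ge M$, and
\[
\AC=\{(i,M-i,1,0):0\le i\le M\}.
\]
These points lie in the fiber $b=M+1$, which has $\binom{M+4}{3}$ elements, and they are its only dominated points. Therefore
\[
\#\AC=M+1,\qquad\#\GC=(M+1)\left[\binom{M+4}{3}-(M+1)\right].
\]
For $M=18$ all costs lie in $[0,20]$. The smallest test family then has $19$ elements, while $\GC$ has $28\,899$. Thus the minimality of $\GC$ asserted in \cite[Corollary 2.2]{bp} fails for test families as defined there.
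\end{ej}

\section{Comparative results}\label{sec:comp}

Table \ref{tab:exponents} lists some of the exponents given by Theorem \ref{th:main}. Each entry shows the exponent of $N$ for the smallest test family, followed by the exponent for $\GC$.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}\hline
$d$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k\ge d$\\\hline
2 & 0 / 0 & 0 / 2 & 0 / 2 & 0 / 2 & 0 / 2\\
3 & 0 / 0 & 1 / 4 & 1 / 6 & 1 / 6 & 1 / 6\\
4 & 0 / 0 & 2 / 6 & 2 / 10 & 2 / 12 & 2 / 12\\
5 & 0 / 0 & 3 / 8 & 4 / 14 & 4 / 18 & 4 / 20\\
7 & 0 / 0 & 5 / 12 & 8 / 22 & 9 / 30 & 9 / 42\\
9 & 0 / 0 & 7 / 16 & 12 / 30 & 15 / 42 & 16 / 72\\\hline
\end{tabular}
\medskip
\caption{Exponents of $N$ in $\tau_A(k,N)$ and $\gamma_A(k,N)$}\label{tab:exponents}
\end{table}

The second objective changes the nature of the problem. With one objective, the size of the smallest test family is bounded in terms of $A$. With two objectives and $d\ge3$, its worst case is exponential in the binary length of the cost coefficients, for every fixed $A$ with bounded fibers. So no algorithm that lists a test family can run in polynomial time, even though Pareto optima can be counted in polynomial time in this setting \cite{dhk}. Special structure in $A$, such as total unimodularity, affects only the constants.

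Further objectives matter less and less. Passing from $k$ to $k+1$ objectives raises the optimal exponent by $\max\{d-2k,0\}$. The low sensitivity to the number of objectives reported in \cite{bp} therefore has an exact worst-case counterpart: the order of the smallest test family is independent of $k$ from $k=\lceil d/2\rceil$ onwards, and not before.

These statements concern worst-case objectives and families that serve all right-hand sides. They do not describe random objectives, such as those in the experiments of \cite{bp}, and we have not tried to optimize the dependence of the constants on $A$.

\end{document}
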